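\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A Sharp Weighted Strong Invariance Principle under Finite Variance for Multivariate Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests for a change in the mean of a multivariate time series rest on a Brownian approximation of its partial sums $S_n$. For square integrable functions of $m$-dependent or $\varphi$-mixing innovations, we construct a Brownian motion $W$ such that, almost surely,
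\[
|S_n-\Sigma_n^{1/2}W(n)|=o\big(\sqrt n\,e^{-c|W(n)|^2/n}\big)\quad\text{for every }c<1/4.
\]
Here the $\Sigma_n$ are explicit matrices converging to the long-run covariance. Only two moments are assumed, and the errors $v_l$ of approximating an observation by the innovations within distance $l$ need only satisfy $\sum v_l/\sqrt l<\infty$. This series condition cannot be relaxed, and the statement fails at $c=1/4$ even for independent data. With an extra logarithm in the series, $\Sigma_n$ may be replaced by a smoothed periodogram estimator. As an application we calibrate the fully standardized CUSUM test.
\end{abstract}

\tableofcontents

\section{Introduction}

A time series has a structural break in its mean when its expected level shifts at some unknown time. Given $d$-dimensional observations $Z_t=\E Z_t+X_t$, $1\le t\le N$, with centered stationary errors $X_t$, one tests
\begin{align*}
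H_0&:\ \E Z_1=\dots=\E Z_N\qquad\text{against}\\
H_a&:\ \E Z_1=\dots=\E Z_{T^*}\ne\E Z_{T^*+1}=\dots=\E Z_N\quad\text{for some }T^*<N.
\end{align*}
Critical values come from approximating $S_n=X_1+\dots+X_n$ by a Brownian motion.

The main theorem of \citet[Theorem 3.1]{Sam} is such an approximation. It is a multivariate form of \citet[Theorem 21.1]{Bil}. In it, $X_t$ is a square integrable function of present and past $m$-dependent innovations, and the $L^2$ errors $v_l$ caused by ignoring innovations beyond lag $l$ satisfy $\sum v_l<\infty$. The conclusion is that the long-run covariance $\Sigma$ exists and that, if it is positive definite, $S_{[Nt]}/\sqrt N$ converges weakly to $\Sigma^{1/2}W(t)$. Weak convergence does not control statistics that compare all time scales, such as the standardized CUSUM statistic used for breaks near the ends of the sample. For these one needs a pathwise approximation.

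With $p>2$ moments, pathwise approximation is well understood; see \citet{PS}, \citet{BLW} and \citet{LW}. The last paper obtains the error $o(n^{1/p})$ for functions of independent innovations and identifies the critical decay exponent of the dependence. With two moments, the weak invariance principle is known under conditions much milder than Billingsley's \citep{McL,PU}. The almost sure error $o(\sqrt{n\log\log n})$ of \citet{Str} has also been extended to wide classes of dependent sequences \citep{Shao,Cuny}. That error is as large as the fluctuations one wants to study, up to an unspecified $o(1)$ factor, and it cannot be improved while $\Sigma$ is kept fixed \citep{Maj76}.

For independent, identically distributed (i.i.d.) data one can do better by letting the covariance vary with $n$. \citet{Maj79} reached the error $o(\sqrt n)$ in this way. \citet{Ein} discovered that the error can be made smaller still at the times when the sums are large; see \citet{EM} for related work on martingales. The closest result to ours is \citet[Theorem 2.3]{DE}. For i.i.d.\ vectors with identity covariance, normalized by truncated covariances, it gives the error $2\sqrt n/\log\log n$ at those large $n$ for which $|W(n)|\ge\frac43\sqrt{n\log\log n}$.

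We show that the error can be made to decrease like $\exp(-c|W(n)|^2/n)$, at all levels of $|W(n)|$ at once, and that the admissible constants are exactly $c<1/4$. To our knowledge this is new even for i.i.d.\ real variables. We prove it for dependent vectors, under assumptions weaker than those of \citet{Sam} and \citet{Bil}.

Section \ref{pre} describes the model and collects the tools. Section \ref{theory} contains the main theorem, its sharpness, and a version with an estimated long-run covariance. Section \ref{app} applies these results to change-point testing.

\section{Preliminaries}\label{pre}

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|_p$ for the $L^p$ norm, and $\ell^{a+}=\bigcap_{p>a}\ell^p$. Constants $C$ may depend on the process and on fixed exponents, but not on time or scale indices. Brownian motions are standard.

\begin{definition}\label{model}
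Let $\{\xi(t)\}_{t\in\Z}$ be strictly stationary. Put $\varphi(0)=1$ and, for $n\ge1$,
\[
\varphi(n)=\sup\big\{|\PP(B\mid A)-\PP(B)|:\ A\in\sigma(\xi(t),t\le0),\ \PP(A)>0,\ B\in\sigma(\xi(t),t\ge n)\big\}.
\]
We also allow $\varphi$ to be computed from the reversed sequence $\{\xi(-t)\}$ instead. Let $X_t=g((\xi(t+s))_{s\in\Z})\in\R^d$, with $g$ measurable, $\E X_0=0$ and $\E|X_0|^2<\infty$. Set
\[
X_{t,l}=\E[X_t\mid\xi(t-l),\dots,\xi(t+l)],\qquad v_l=\|X_0-X_{0,l}\|_2 .
\]
Our standing assumption is
\begin{equation}\label{A}
\sum_{n\ge1}\varphi(n)^{1/2}<\infty,\qquad\sum_{l\ge1}\frac{v_l}{\sqrt l}<\infty .
\end{equation}
\end{definition}

Both $\varphi$ and $v$ are nonincreasing, and so $\varphi(n)\le Cn^{-2}$. For $m$-dependent innovations, $\varphi(n)=0$ when $n>m$. Since conditional expectation is the best $L^2$ approximation, the hypotheses of \citet[Theorem 3.1]{Sam} imply \eqref{A}. (Stationarity of $\xi$ and centering of $X$ are implicit there, through the use of Billingsley's theorem.)

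We quote three results.

\begin{proposition}[Berbee's lemma; {\citealp[Lemma 5.1]{Rio}}]\label{berbee}
Let $U$ be a random vector, $\mathcal A$ a $\sigma$-field, and $V$ a uniform variable independent of $\mathcal A\vee\sigma(U)$. There is a copy $U'$ of $U$, measurable for $\mathcal A\vee\sigma(U,V)$ and independent of $\mathcal A$, such that $\PP(U\ne U')$ equals the $\beta$-mixing coefficient of $\mathcal A$ and $\sigma(U)$. This coefficient is at most their $\varphi$-mixing coefficient, taken in either order.
\end{proposition}

\begin{proposition}[\citealp{Zai98}]\label{zaitsev}
Let $\eta_1,\dots,\eta_L$ be i.i.d.\ centered vectors in $\R^d$ with covariance $\mathrm{Id}/L$ and $|\eta_u|\le\tau$. They can be coupled with i.i.d.\ $N(0,\mathrm{Id}/L)$ vectors $G_u$ so that, for all $1\le r<\infty$,
\[
\Big\|\max_{n\le L}\Big|\sum_{u\le n}(\eta_u-G_u)\Big|\Big\|_r\le C(d,r)\,\tau\log(e+1/\tau).
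\]
\end{proposition}

This is the moment form of \citet[Theorem 2]{Zai02}, applied to the vectors $\sqrt L\,\eta_u$. By Section 3 of that paper, their law lies in the class $\mathcal A_d(C\sqrt L\,\tau)$ required there.

\begin{proposition}[Darling--Erd\H os, Horv\'ath; see {\citealp[(2.1)]{DE}}]\label{gumbel}
Let $W$ be a Brownian motion in $\R^d$ and $\gamma_N=\log\log N+\frac d2\log\log\log N-\log\Gamma(d/2)$. For $x\in\R$,
\[
\PP\Big(\max_{n\le N}\frac{|W(n)|^2}{2n}-\gamma_N\le x\Big)\to\exp(-e^{-x}).
\]
\end{proposition}

For $q\in[2,3]$, let $\Phi_q(x)=x^q$ on $[0,1]$ and $\Phi_q(x)=1+q(x-1)$ for $x>1$. This function is convex and lies between $\min(x,x^q)$ and $q\min(x,x^q)$. Rosenthal inequalities for $\varphi$-mixing sequences are well known. We include a proof of the form we need.

\begin{lemma}\label{ros}
Let $\eta_1,\dots,\eta_n$ be centered vectors whose $\varphi$-mixing coefficients, forwards or backwards, are at most $\psi(h)$, where $\psi(0)=1$ and $\sum\psi(h)^{1/2}<\infty$. Put $M=\max_{l\le n}|\eta_1+\dots+\eta_l|$ and $\sigma^2=\sum\E|\eta_u|^2$. For $2\le q\le3$,
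\[
\E M^q\le C\Big(\sigma^q+\sum_u\E|\eta_u|^q\Big),\qquad
\E\Phi_q(M)\le C\Big(\sigma^q+\sum_u\E\Phi_q(|\eta_u|)\Big),
\]
where $C$ depends only on $\psi$, $q$ and the dimension.
\end{lemma}

\begin{proof}
Reversing the order changes $M$ by a factor of at most $2$, so we may assume forward mixing. We may also take $d=1$. Let $\mathcal G_u=\sigma(\eta_1,\dots,\eta_u)$, trivial for $u\le0$. The conditional law of $\eta_u$ given $\mathcal G_{u-h}$ is within $\psi(h)$ of its law in total variation. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cond}
|\E[\eta_u\mid\mathcal G_{u-h}]|^2\le2\psi(h)\big(\E[\eta_u^2\mid\mathcal G_{u-h}]+\E\eta_u^2\big).
\end{equation}
Write $\eta_u=\sum_{h\ge0}(\E[\eta_u\mid\mathcal G_{u-h}]-\E[\eta_u\mid\mathcal G_{u-h-1}])$. For each $h$ apply Burkholder's inequality, then \eqref{cond}, and then the dual Doob inequality $\|\sum_u\E[\eta_u^2\mid\mathcal G_{u-h}]\|_{q/2}\le\frac q2\|\sum_u\eta_u^2\|_{q/2}$. Summing over $h$ gives
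\[
\|M\|_q^2\le C\Big\|\sum_u\eta_u^2\Big\|_{q/2}.
\]
This settles the first bound for $q=2$. Hence
\[
\Big\|\sum_u\big(f_u(\eta_u)-\E f_u(\eta_u)\big)\Big\|_p\le C\Big(\sum_u\E|f_u(\eta_u)|^p\Big)^{1/p}
\]
holds for all functions $f_u$ when $p=2$. It is trivial for $p=1$, so it holds for $p=q/2$ by the Riesz--Thorin theorem. Taking $f_u(x)=x^2$ proves the first bound.

For the second, split $\eta_u$ according to whether $|\eta_u|\le1$, and center both parts. Use $\Phi_q(x+y)\le C(x^q+y)$, the first bound for the bounded parts, and the triangle inequality in $L^1$ for the others.
\end{proof}

We use the usual decomposition into dyadic memory layers, as for example in \citet{LW}:
\[
Y_t^{(0)}=X_{t,1},\qquad Y_t^{(i)}=X_{t,2^i}-X_{t,2^{i-1}}\quad(i\ge1),\qquad r_i=2^{i/2}\|Y_0^{(i)}\|_2 .
\]
Then $X_t=\sum_iY_t^{(i)}$ in $L^2$. Since $r_i\le2^{i/2}v_{2^{i-1}}$ for $i\ge1$, condition \eqref{A} gives $\sum r_i<\infty$.

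Call the integer intervals $(2^{i+1}(u-1),2^{i+1}u]$, $u\in\Z$, the \emph{$i$-groups}. Functions of the layers $0,\dots,i$ on successive $i$-groups have mixing coefficients at most $\psi(h)=\varphi((h-1)_+)$. This bound does not depend on $i$.

\begin{lemma}\label{layers}
For all complex numbers $a_t$,
\begin{equation}\label{max}
\Big\|\max_{n\le N}\Big|\sum_{t=1}^na_tY_t^{(i)}\Big|\Big\|_2\le Cr_i\min\{1,(2^{-i}N)^{1/2}\}\Big(\sum_{t=1}^N|a_t|^2\Big)^{1/2}.
\end{equation}
The series $\Sigma=\sum_{t\in\Z}\Cov(X_0,X_t)$ converges absolutely, $\Cov(S_n)/n\to\Sigma$, and $\{|S_n|^2/n\}$ is uniformly integrable.
\end{lemma}

\begin{proof}
For an $i$-group $F$, let $V_F=\sum_{t\in F}|a_t||Y_t^{(i)}|$. Then $\E V_F^2\le2r_i^2\sum_{t\in F}|a_t|^2$. The maximum in \eqref{max} is at most $\max_FV_F$ plus the maximal partial sum over complete groups. Lemma \ref{ros} with $q=2$ therefore gives \eqref{max} with the factor $1$. The triangle inequality gives it with the other factor.

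Let $i\le j$, let $Y$ and $Y'$ be coordinates of $Y^{(j)}$ and $Y^{(i)}$, and let $a_t$ be the sign of $\E Y_0Y'_t$. If $F$ is the $u$th $j$-group, then \eqref{cond} and \eqref{max} give
\[
\sum_{t\in F}|\E Y_0Y_t'|=\E\Big[Y_0\sum_{t\in F}a_tY_t'\Big]\le C\psi(|u|)^{1/2}r_ir_j .
\]
Summing over $u,i,j$ proves absolute convergence, and $\Cov(S_n)/n\to\Sigma$ follows.

By \eqref{max}, the layers $i>i_0$ contribute at most $C\sum_{i>i_0}r_i$ to $S_n/\sqrt n$ in $L^2$. Split each remaining layer into a bounded centered part and a centered part of small $L^2$ norm. Apply Lemma \ref{ros} to these with $q=3$ and $q=2$, respectively. It follows that, for every $\epsilon>0$, $S_n/\sqrt n$ is within $\epsilon$ in $L^2$ of a sequence bounded in $L^3$. This proves uniform integrability.
\end{proof}

The next lemma takes the place of a higher moment assumption.

\begin{lemma}\label{lyap}
Let $2<q\le3$. Let $s_k,j_k\ge0$ be integers with $s_k+j_k\le k$ and $\sum_k2^{-s_k(q/2-1)}<\infty$. Then $\sum_kA_k(q)<\infty$, where
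\[
A_k(q)=2^{s_k}\,\E\Phi_q\Big(2^{-k/2}\max_{n\le2^{k-s_k}}\Big|\sum_{t=1}^nX_{t,2^{j_k}}\Big|\Big).
\]
\end{lemma}

\begin{proof}
Discard the layers with $r_i=0$. Define $A_k^{(i)}$ like $A_k(q)$, with $Y_t^{(i)}/r_i$ in place of $X_{t,2^{j_k}}$. Jensen's inequality with weights $r_i/\sum_lr_l$ gives
\[
A_k(q)\le C\sum_{i\le j_k}r_iA_k^{(i)}.
\]
Put $V_i=r_i^{-1}2^{-i/2}\sum_{t=1}^{2^{i+1}}|Y_t^{(i)}|$, so that $\|V_i\|_2\le2$. At most $2^{k-s_k-i}$ of the $i$-groups meet $[1,2^{k-s_k}]$. Within each of them, all partial sums of $2^{-k/2}Y_t^{(i)}/r_i$ are bounded by a copy of $2^{(i-k)/2}V_i$. Lemma \ref{ros} yields
\[
A_k^{(i)}\le C2^{-s_k(q/2-1)}+C2^{k-i}\,\E\Phi_q(2^{(i-k)/2}V_i).
\]
Splitting the sum at $2^u=x^2$ shows that $\sum_{u\ge0}2^u\Phi_q(2^{-u/2}x)\le Cx^2$. Therefore
\[
\sum_kA_k(q)\le C\sum_k2^{-s_k(q/2-1)}+C\sum_ir_i\,\E V_i^2<\infty.\qedhere
\]
\end{proof}

\begin{definition}\label{small}
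Let $W$ be a Brownian motion and $M_k=\sup_{2^k\le t\le2^{k+1}}|W(t)|/\sqrt t$. A sequence of nonnegative random variables is \emph{small} if it is bounded by a finite sum of nonnegative sequences $(e_k)$, each of one of the following types:
\begin{enumerate}
\item[(a)] $e_k=O(2^{-\delta k})$ almost surely, for some $\delta>0$;
\item[(b)] $(\|e_k\|_2)\in\ell^{1+}$;
\item[(c)] $(\|e_k\|_r)\in\ell^{2+}$ for every $r<\infty$;
\item[(d)] the sequence $(e_k)$ is independent of $W$, and $\sum_k\E e_k^q<\infty$ for every $q\in(2,3]$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{weight}
If $(e_k)$ is small, then so is $(\sum_{l\le k}2^{(l-k)/2}e_l)_k$, and almost surely $e_k\exp(cM_k^2)\to0$ for every $c<1/4$.
\end{lemma}

\begin{proof}
The convolution preserves each type, by the inequalities of Minkowski and Young.

Fix $0<c<1/4$ and choose $a\in(2,3]$ with $ac<1/2$. The law of $M_k$ does not depend on $k$, and $M_k$ is the finite supremum of a Gaussian process with unit variances. By Borell's inequality, $w_k=\exp(cM_k^2)$ has a finite $L^a$ norm, the same for all $k$. It suffices to find $p$ with $\sum_k\E(e_kw_k)^p<\infty$.

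In case (b), use H\"older's inequality with $1/p=1/2+1/a<1$. In case (c), use it with any $p\in(2,a)$ and $1/r=1/p-1/a$. In case (d), take $p=a$ and use independence. Case (a) follows from case (c) applied to the sequence $2^{-\delta k}$.
\end{proof}

\section{Theoretical results}\label{theory}

Let $S_n^a$ denote the $a$th coordinate of $S_n$. Define symmetric matrices $\Sigma_n$ by
\begin{equation}\label{Sigman}
(\Sigma_n)_{ab}=\frac{\pi}{8n}\Big[\big(\E|S_n^a+S_n^b|\big)^2-\big(\E|S_n^a-S_n^b|\big)^2\Big].
\end{equation}
For $d=1$ this is the normalization by $\sqrt{\pi/2}\,\E|S_n|$ used by \citet{DDP}.

\begin{theorem}\label{main}
Assume \eqref{A}. Then $\Sigma=\sum_t\Cov(X_0,X_t)$ converges absolutely. If $\Sigma$ is positive definite, then $\Sigma_n\to\Sigma$, and on an extension of the probability space there is a Brownian motion $W$ in $\R^d$ such that, almost surely,
\begin{equation}\label{sip}
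\frac{|S_n-\Sigma_n^{1/2}W(n)|}{\sqrt n}\,\exp\Big(c\,\frac{|W(n)|^2}{n}\Big)\longrightarrow0\qquad\text{for every }c<\frac14 .
\end{equation}
\end{theorem}

\begin{proof}
The first assertion is part of Lemma \ref{layers}. We construct $W$ on each window $(2^k,2^{k+1}]$ for $k\ge k_0$. The integer $k_0$ will be increased finitely many times.

\medskip\noindent\emph{Step 1: choice of scales.}
The $k$th window will be cut into $2^{s_k}$ blocks, and the memory will be truncated at $2^{j_k}$. Put $g_k=k-s_k-j_k$. We require
\begin{equation}\label{scheme}
\begin{gathered}
s_k\le\frac{3k}5,\qquad j_k\ge\frac k3-1,\qquad\Big(\sum_{j_k<i\le k}r_i\Big)_k\in\ell^{1+},\\
\sum_k(2^{-\delta s_k}+2^{-\delta g_k})<\infty\quad\text{for all }\delta>0 .
\end{gathered}
\end{equation}
To achieve this, let $s_k$ be the largest integer $s\in[0,k/3]$ such that
\[
\sum_{k-2s<i\le k}r_i\le e^{-\sqrt s}.
\]
The value $s=0$ always qualifies. Put $j_k=k-2s_k$, so that $g_k=s_k$. If $s_k+1\le k/3$, then maximality gives, for every $\delta>0$,
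\[
e^{-(1+\delta)\sqrt{s_k+1}}\le e^{-\delta\sqrt{s_k+1}}\sum_{k-2s_k-2<i\le k}r_i\le\sum_{i\le k}e^{-\delta\sqrt{(k-i)/2}}\,r_i .
\]
The right side is summable in $k$. For the remaining $k$ we have $e^{-\sqrt{s_k+1}}\le e^{-\sqrt{k/3}}$. Hence $(e^{-\sqrt{s_k}})\in\ell^{1+}$, which implies \eqref{scheme}.

The rest of the proof uses only \eqref{scheme}. We may assume that $s_k\ge1$ and $g_k\ge2$.

\medskip\noindent\emph{Step 2: independent blocks.}
Cut the $k$th window into $L_k=2^{s_k}$ consecutive blocks $B_{k,u}$ of length $b_k=2^{k-s_k}$. On a block $(t_0,t_0+b_k]$ put
\[
\widetilde X_t=X_{t,2^{j_k}}\,\one\{t_0+2\cdot2^{j_k}<t\le t_0+b_k-2^{j_k}\}.
\]
These variables depend only on the innovations with indices in $(t_0+2^{j_k},t_0+b_k]$. The indicator removes a fraction $3\cdot2^{-g_k}$ of the indices. By \eqref{max}, for all $|a_t|\le1$,
\begin{equation}\label{rem}
2^{-k/2}\Big\|\max_{n\le2^{k+1}}\Big|\sum_{2^k<t\le n}a_t(X_t-\widetilde X_t)\Big|\Big\|_2\le C\rho_k,
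\end{equation}
where $\rho_k=2^{-g_k/2}+\sum_{i>j_k}r_i\min\{1,2^{(k-i)/2}\}$. By \eqref{scheme} and $\sum r_i<\infty$, we have $(\rho_k)\in\ell^{1+}$. Let $R_k$ be $2^{-k/2}$ times the maximum in \eqref{rem} with $a_t=1$. It is of type (b) in Definition \ref{small}.

Let $\zeta^\circ_{k,u}$ be the sum of $2^{-k/2}\widetilde X_t$ over $B_{k,u}$. Let $\mu^\circ_{k,u}$ be the largest norm of the corresponding sums over initial segments of $B_{k,u}$. By \eqref{max}, $\|\mu^\circ_{k,u}\|_2\le CL_k^{-1/2}$.

Apply Proposition \ref{berbee} to these pairs in time order, with $\mathcal A$ generated by the earlier pairs and the earlier uniform variables. We obtain copies $(\zeta_{k,u},\mu_{k,u})$ that are independent over all $(k,u)$. Each differs from its original with probability at most $\varphi(2^{j_k})$. Put
\[
H_k=\sum_u\big(|\zeta^\circ_{k,u}-\zeta_{k,u}|+|\mu^\circ_{k,u}-\mu_{k,u}|\big).
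\]
By the Cauchy--Schwarz inequality, $\E H_k\le CL_k^{1/2}2^{-j_k}\le C2^{-k/30}$. Thus $(H_k)$ is of type (a).

\medskip\noindent\emph{Step 3: separating the large blocks.}
We use the classical representation of a law as a mixture of a bounded part and a rare part. Let
\[
\tau_k=\inf\{x\ge0:\PP(\mu_{k,1}>x)\le1/L_k\},
\]
so that $\PP(\mu_{k,1}>\tau_k)\le1/L_k\le\PP(\mu_{k,1}\ge\tau_k)$. For every $q\in(2,3]$, stationarity gives
\begin{equation}\label{tau}
\Phi_q(\tau_k)\le L_k\,\E\Phi_q(\mu_{k,1})\le A_k(q).
\end{equation}
By Lemma \ref{lyap}, $(\tau_k)\in\ell^{2+}$. We may assume $\tau_k\le1$.

Take new independent vectors $\zeta^*_{k,u}$ whose law $\nu_k$ is that of $\zeta_{k,1}$ conditioned on $\mu_{k,1}\le\tau_k$. Put
\[
\zeta'_{k,u}=\begin{cases}\zeta_{k,u},&\mu_{k,u}\le\tau_k,\\ \zeta^*_{k,u},&\mu_{k,u}>\tau_k,\end{cases}
\qquad\mu^+_{k,u}=\mu_{k,u}\one\{\mu_{k,u}>\tau_k\},\qquad J_k=\sum_u\mu^+_{k,u}.
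\]
Given $\mu^+_{k,u}$, the vector $\zeta'_{k,u}$ has law $\nu_k$, whether or not $\mu^+_{k,u}$ is zero. Hence the two arrays $(\zeta'_{k,u})$ and $(\mu^+_{k,u})$ are independent of each other.

Write $J_k=J_k'+J_k''$, where $J_k'$ collects the terms that are at most $1$. By \eqref{tau}, both $\PP(J_k''\ne0)$ and $\E J_k''$ are at most $A_k(q)$. In particular, $J_k''=0$ eventually, almost surely. H\"older's inequality and Rosenthal's inequality for nonnegative independent variables give
\begin{equation}\label{J}
\begin{aligned}
\E J_k'&\le A_k(q)^{1/q}\big(L_k\PP(\mu_{k,1}>\tau_k)\big)^{1-1/q}\le A_k(q)^{1/q},\\
\E(J_k')^q&\le C\big((\E J_k')^q+A_k(q)\big)\le CA_k(q).
\end{aligned}
\end{equation}
It follows that $(\E J_k)\in\ell^{2+}$.

Set $\eta_{k,u}=\zeta'_{k,u}-\E\zeta'_{k,u}$ and $\Lambda_k=L_k\Cov(\eta_{k,1})$. We have $|\zeta_{k,u}|\le\mu_{k,u}$, hence $|\zeta_{k,u}-\zeta'_{k,u}|\le2\mu^+_{k,u}$. As $\E\zeta_{k,u}=0$, this gives
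\begin{equation}\label{eta}
|\eta_{k,u}|\le2\tau_k,\qquad\sum_u|\zeta_{k,u}-\eta_{k,u}|\le2J_k+2\E J_k .
\end{equation}

We next check that $\Lambda_k\to\Sigma$. By \eqref{max}, the $L^2$ distance between $\sqrt{L_k}\,\zeta^\circ_{k,1}$ and $b_k^{-1/2}\sum_{t\in B_{k,1}}X_t$ is at most $C(2^{-g_k/2}+\sum_{i>j_k}r_i)$, which tends to $0$. Since $b_k\to\infty$, Lemma \ref{layers} shows that $L_k\Cov(\zeta_{k,1})\to\Sigma$ and that $\{L_k|\zeta_{k,1}|^2\}$ is uniformly integrable. Therefore
\[
L_k\E|\zeta_{k,1}-\zeta'_{k,1}|^2\le2L_k\E\big[|\zeta_{k,1}|^2;\ \mu_{k,1}>\tau_k\big]+2\tau_k^2\to0,
\]
and $\Lambda_k\to\Sigma$. We may assume that the eigenvalues of the $\Lambda_k$ lie in a fixed compact subset of $(0,\infty)$. The square root is Lipschitz on such matrices.

\medskip\noindent\emph{Step 4: the Brownian motion.}
For each $k$, apply Proposition \ref{zaitsev} to the vectors $\Lambda_k^{-1/2}\eta_{k,u}$. Realize the Gaussian vectors $(G_{k,u})_u$ as a function of $(\eta_{k,u})_u$ and a new independent uniform variable. Then
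\[
\Delta_k=\max_{n\le L_k}\Big|\sum_{u\le n}(\eta_{k,u}-\Lambda_k^{1/2}G_{k,u})\Big|
\]
satisfies $\|\Delta_k\|_r\le C\tau_k\log(e+1/\tau_k)$ for each $r$, and so is of type (c).

Let $W$ have the increment $2^{k/2}G_{k,u}$ over $B_{k,u}$. Complete it with independent Brownian bridges and an independent initial piece on $[0,2^{k_0}]$. Then $W$ is a Brownian motion. It is built from $(\zeta'_{k,u})$ and new independent variables, so \emph{it is independent of $(\mu^+_{k,u})$}. By \eqref{J}, $(J_k')$ is of type (d), and hence $(J_k)$ is small.

Let $O_k$ be $2^{-k/2}$ times the largest oscillation of $W$ over a block of the $k$th window. For $r\ge4$ we have $\|O_k\|_r\le CL_k^{1/r-1/2}\le CL_k^{-1/4}$, so $(O_k)$ is of type (c). Define
\[
D_k=2^{-k/2}\max_{2^k\le n\le2^{k+1}}\big|S_n-S_{2^k}-\Lambda_k^{1/2}(W(n)-W(2^k))\big| .
\]
Use \eqref{eta} for the complete blocks, and $\max_u\mu_{k,u}\le\tau_k+J_k$ for the incomplete one. This gives
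\[
D_k\le R_k+H_k+\tau_k+3J_k+2\E J_k+\Delta_k+CO_k .
\]
So $(D_k)$ is small. The bounds above also show that the numbers $\epsilon_k=\E D_k$ form a sequence in $\ell^{2+}$.

\medskip\noindent\emph{Step 5: joining the windows.}
For $x\in\R^d$ and $n\le2^k$, stationarity and the definition of $D_k$ give
\[
\Big|\E|x^TS_n|-\sqrt{2n/\pi}\,(x^T\Lambda_kx)^{1/2}\Big|\le|x|\,2^{k/2}\epsilon_k .
\]
Take for $x$ the sums and differences of coordinate vectors. By \eqref{Sigman}, $|\Sigma_n-\Lambda_k|\le C\epsilon_k$ for $2^{k-1}\le n\le2^k$. The value $n=2^k$ lies in two consecutive ranges of this kind. Hence
\begin{equation}\label{slow}
|\Lambda_{k+1}-\Lambda_k|+\max_{2^k\le n\le2^{k+1}}|\Sigma_n-\Lambda_k|\le C(\epsilon_k+\epsilon_{k+1}).
\end{equation}
In particular $\Sigma_n\to\Sigma$. Summation by parts gives
\begin{equation}\label{join}
\begin{aligned}
2^{-k/2}\max_{2^k\le n\le2^{k+1}}|S_n-\Lambda_k^{1/2}W(n)|
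&\le2^{-k/2}\big|S_{2^{k_0}}-\Lambda_{k_0}^{1/2}W(2^{k_0})\big|+\sum_{l=k_0}^k2^{(l-k)/2}D_l\\
&\quad+C\sum_{l=k_0+1}^k2^{(l-k)/2}|\Lambda_l-\Lambda_{l-1}|M_l .
\end{aligned}
\end{equation}
By \eqref{slow}, the sequence $(|\Lambda_l-\Lambda_{l-1}|M_l)$ is of type (c). So the left side of \eqref{join} is small, by Lemma \ref{weight}. Replacing $\Lambda_k$ by $\Sigma_n$ there adds at most $C(\epsilon_k+\epsilon_{k+1})M_k$ for large $k$, which is also of type (c). Since $|W(n)|^2/n\le M_k^2$ on the $k$th window, Lemma \ref{weight} proves \eqref{sip}.
\end{proof}

\begin{remark}\label{conseq}
The case $c=0$ gives $\max_{n\le N}|S_n-\Sigma^{1/2}W(n)|=o_P(\sqrt N)$, and hence Theorem 3.1 of \citet{Sam}. Any $c>0$ gives an almost sure approximation of the quadratic form used in testing:
\begin{equation}\label{quad}
\frac{S_n^T\Sigma_n^{-1}S_n}{n}-\frac{|W(n)|^2}{n}\longrightarrow0 .
\end{equation}
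For any $\alpha>0$, along the times with $|W(n)|^2\ge2\alpha n\log\log n$, the error $|S_n-\Sigma_n^{1/2}W(n)|$ is $o(\sqrt n\,(\log n)^{-\gamma})$ for all $\gamma<\alpha/2$. The bound of \citet{DE} is $2\sqrt n/\log\log n$, for $\alpha=8/9$ and i.i.d.\ data.
\end{remark}

\begin{remark}\label{adapted}
By construction, the path of $W$ on $[0,n]$ is a function of $\xi(1),\dots,\xi(2n)$ and of auxiliary variables independent of $\xi$.
\end{remark}

We now show that neither the constant $1/4$ nor the condition on $v_l$ can be improved, whatever coupling and deterministic normalization are used. Part (ii) uses a coboundary, a familiar way of separating the central limit theorem from its functional form; see \citet{VS}.

\begin{theorem}\label{sharp}
Let $d=1$.
\begin{enumerate}
\item[(i)] There is a symmetric i.i.d.\ sequence with finite positive variance for which no Brownian motion $W$ and constants $\sigma_n\ge0$ satisfy
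\begin{equation}\label{fail}
n^{-1/2}|S_n-\sigma_nW(n)|\exp\big(W(n)^2/(4n)\big)\to0\quad\text{a.s.}
\end{equation}
\item[(ii)] Let $a_l\downarrow0$ with $\sum a_l/\sqrt l=\infty$. There is a centered, square integrable function of i.i.d.\ innovations, with $v_l\le a_l$ for all $l\ge1$, for which no Brownian motion $W$ and constants $\sigma_n\ge0$ satisfy $S_n-\sigma_nW(n)=o(\sqrt n)$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The process $U(s)=e^{-s/2}W(e^s)$ is stationary and ergodic, and $\E e^{U(0)^2/2}=\infty$. By the ergodic theorem there are numbers $T_i\ge1$ with
\[
\PP\Big(\frac1{T_i}\int_0^{T_i}e^{U(s)^2/2}\,ds<4^i\Big)\le2^{-i},\qquad i\ge1.
\]
The function $\lambda=\sum_{i\ge1}2^{-i}T_i^{-1}\one_{[0,T_i)}$ is nonincreasing, right-continuous and at most $1$, and its integral is $1$. By the Borel--Cantelli lemma, $\int_0^\infty\lambda(s)e^{U(s)^2/2}ds=\infty$ almost surely. Put $U_n=W(n)/\sqrt n$. The oscillation of $W(t)^2/t$ on $[n,n+1]$ tends to zero, so for every Brownian motion
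\begin{equation}\label{div}
\sum_nn^{-1}\lambda(\log n)\,e^{U_n^2/2}=\infty\quad\text{a.s.}
\end{equation}

Let the $X_t$ be i.i.d.\ and symmetric, with tail $\bar F(x)=\PP(|X_t|>x)$ equal to $1$ for $x<1$ and to $x^{-2}\lambda(\log x)$ for $x\ge1$. Then $\E X_t^2=3$. Suppose that \eqref{fail} holds. The central limit theorem forces $\sigma_n\to\sqrt3$.

For large $n$ put $y_n=S_n/(\sigma_n\sqrt n)$. Almost surely, $U_{n+1}-U_n=O(n^{-1/3})$ and $e^{U_n^2/4}=O(\log n)$. Thus \eqref{fail} implies
\begin{equation}\label{contra}
y_n^2-U_n^2\to0,\qquad|y_{n+1}-y_n|\,e^{y_n^2/4}\to0\qquad\text{a.s.}
\end{equation}
On the other hand, $X_{n+1}$ is symmetric and $\sigma_{n+1}\sqrt{n+1}\le2\sqrt n$ for large $n$. So, almost surely for large $n$,
\[
\PP\Big(|y_{n+1}-y_n|>\tfrac12e^{-y_n^2/4}\,\Big|\,X_1,\dots,X_n\Big)\ge\tfrac12\bar F\big(\sqrt n\,e^{-y_n^2/4}\big)\ge\frac{\lambda(\log n)}{2n}\,e^{y_n^2/2}.
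\]
By \eqref{div} and the first part of \eqref{contra}, these conditional probabilities have an infinite sum. L\'evy's conditional Borel--Cantelli lemma then contradicts the second part of \eqref{contra}.

(ii) Put $c_j=2^{-k/2}(a_{2^{k+1}}-a_{2^{k+2}})$ for $2^k<j\le2^{k+1}$ and $k\ge0$. Telescoping gives $(\sum_{j>l}c_j^2)^{1/2}\le a_l$. Interchanging sums gives $\sum_k2^{k/2}a_{2^{k+1}}\le C\sum_jc_j$, so $\sum c_j=\infty$.

Choose successive disjoint integer intervals $P_1,P_1',P_2,P_2',\dots$, on each of which the $c_j$ sum to at least $1$. Decrease the $c_j$ so that each sum equals $1$. Let $p_u=\max P_u'$ and $N_u=2^up_u$. Take independent variables $\varepsilon_t^{(u)}$ for $t\in\Z$ and $u\ge0$. For $u=0$ they are standard normal. For $u\ge1$ they equal $\pm\sqrt{N_u}$ with probability $1/(2N_u)$ each, and are zero otherwise. Put $\xi(t)=(\varepsilon_t^{(u)})_{u\ge0}$ and
\[
X_t=\varepsilon_t^{(0)}+\sum_{u\ge1}X_t^{(u)},\qquad X_t^{(u)}=\sum_{j\in P_u}c_j\varepsilon^{(u)}_{t-j}-\sum_{j\in P_u'}c_j\varepsilon^{(u)}_{t-j}.
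\]
By orthogonality, $v_l\le a_l$.

The coefficients of $X^{(u)}$ sum to zero. Hence $X_t^{(u)}=V_t^{(u)}-V_{t-1}^{(u)}$, where $V_t^{(u)}$ is a fixed linear combination of $\varepsilon^{(u)}_{t-j}$, $0\le j<p_u$. Since $\PP(V_t^{(u)}\ne0)\le2^{-u}$, the stationary sequence $V_t=\sum_uV_t^{(u)}$ is almost surely finite. It follows that $S_n/\sqrt n$ converges in law to $N(0,1)$. An approximation as in (ii) would therefore force $\sigma_n\to1$, and $S_{[Nt]}/\sqrt N$ would converge weakly to Brownian motion.

With probability tending to $1/e$, exactly one of the $\varepsilon_t^{(u)}$ with $-p_u\le t\le N_u$ is nonzero, and its index $t_0$ lies in $[1,N_u-p_u]$. In that case the sum of $X^{(u)}$ over $[t_0,t_0+\max P_u]$ equals $\pm\sqrt{N_u}$. Its sign is symmetric and independent of $t_0$ and of the other components. So, with probability at least $1/(2e)-o(1)$, the path $S_{[N_ut]}/\sqrt{N_u}$ moves by at least $1$ over a time interval of length $O(2^{-u})$. This rules out a continuous limit.
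\end{proof}

In practice $\Sigma_n$ is unknown. Following \citet{Sam}, we smooth the periodogram near the origin. We omit the frequency zero, so that the estimator is unaffected by a constant mean. For $N\ge8$ and $\omega_j=2\pi j/N$, put
\[
\hat\Sigma_N=\sum_{1\le|j|\le h_N}K_N(j)\,z_jz_j^*,\qquad z_j=\frac1{\sqrt N}\sum_{t=1}^NX_te^{\mathrm it\omega_j}.
\]
For $N<8$ put $\hat\Sigma_N=\mathrm{Id}$. We assume
\begin{equation}\label{K}
\begin{gathered}
1\le h_N\le\sqrt N,\qquad K_N(j)=K_N(-j)\ge0,\\
\sum_jK_N(j)=1,\qquad\sum_jK_N(j)^2=O((\log N)^{-2}).
\end{gathered}
\end{equation}
Equal weights with $h_N=[N^{1/4}]$ are an example. Let $n^*$ be the largest power of $2$ not exceeding $n$.

\begin{theorem}\label{stud}
Assume \eqref{A}, \eqref{K}, $\sum_lv_l(\log l)/\sqrt l<\infty$, and that $\Sigma$ is positive definite. Then $\hat\Sigma_{n^*}\to\Sigma$ almost surely. Moreover, $W$ in Theorem \ref{main} can be chosen so that \eqref{sip} and \eqref{quad} also hold with $\hat\Sigma_{n^*}$ in place of $\Sigma_n$.
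\end{theorem}

\begin{proof}
Now $\sum_iir_i<\infty$, so the choice $s_k=[3k/5]$, $j_k=[k/3]$ satisfies \eqref{scheme}. We carry out Steps 2--5 with this choice. By \eqref{join}, it suffices to prove that
\begin{equation}\label{goal}
|\hat\Sigma_{2^k}-\Lambda_k|\exp(cM_k^2)\to0\quad\text{a.s., for all }c<1/4,
\end{equation}
because an extra factor $M_k$ is absorbed by increasing $c$.

Let $N=2^k$. For a family $x=(x_j)$ of vectors in $\mathbb C^d$, write
\[
|x|_K^2=\sum_jK_N(j)|x_j|^2,\qquad\Psi(x)=\sum_jK_N(j)x_jx_j^*,
\]
so that $\hat\Sigma_N=\Psi(z)$. Let $B$ range over the blocks $B_{l,u}$ with $k_0\le l<k$, and put
\[
\theta_B=2^{(l-k)/2}\eta_{l,u},\qquad\chi_B(j)=\frac1{|B|}\sum_{t\in B}e^{\mathrm it\omega_j},\qquad z_j'=\sum_B\chi_B(j)\theta_B .
\]
Since $|B|\le2\cdot2^{2k/5}$ and $|\omega_j|\le2\pi2^{-k/2}$,
\begin{equation}\label{chi}
|e^{\mathrm it\omega_j}-\chi_B(j)|\le C2^{-k/10}\qquad(t\in B).
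\end{equation}

We first show that $|z-z'|_K$ is small. We pass from $z$ to $z'$ in four steps.
\begin{itemize}
\item Dropping the terms with $t\le2^{k_0}$ costs $O(2^{-k/2})$ almost surely, uniformly in $j$.
\item Replacing $X_t$ by $\widetilde X_t$ costs at most $C\sum_{l<k}2^{(l-k)/2}\rho_l$ in $L^2$ for each $j$, by \eqref{rem}.
\item Replacing $e^{\mathrm it\omega_j}$ by $\chi_B(j)$ costs at most $C2^{-k/10}$ in $L^2$ for each $j$, by \eqref{max} and \eqref{chi}.
\item Replacing $\zeta^\circ_{l,u}$ by $\eta_{l,u}$ costs at most $\sum_{l<k}2^{(l-k)/2}(H_l+2J_l+2\E J_l)$, uniformly in $j$, by \eqref{eta}.
\end{itemize}
The weights sum to one, so in the norm $|\cdot|_K$ the second and third errors are of type (b). The other two are small as well.

We next show that $|\Psi(z')-\Lambda_k|$ is small. We have $\Psi(z')=\sum_{B,B'}\kappa_{BB'}\theta_B\theta_{B'}^T$, where $\kappa_{BB'}$ is the average over $(t,t')\in B\times B'$ of
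\[
\kappa(t-t')=\sum_jK_N(j)\cos((t-t')\omega_j).
\]
By \eqref{chi}, $|\kappa_{BB}-1|\le C2^{-k/10}$. The $\theta_B$ are independent and centered, and their covariances over the $l$th window sum to $2^{l-k}\Lambda_l$. Hence
\[
|\E\Psi(z')-\Lambda_k|\le C2^{-k/10}+\sum_{l=k_0}^{k-1}2^{l-k}|\Lambda_l-\Lambda_k|\le C2^{-k/10}+2\sum_{l=k_0}^{k-1}2^{l-k}|\Lambda_{l+1}-\Lambda_l| .
\]
By \eqref{slow}, this deterministic sequence is of type (c).

For the fluctuation, use $\E|\theta_B|^2\le C|B|/N$, then Jensen's inequality for the averages $\kappa_{BB'}$:
\begin{align*}
\E|\Psi(z')-\E\Psi(z')|^2&\le C\sum_B\E|\theta_B|^4+C\sum_{B\ne B'}\kappa_{BB'}^2\frac{|B||B'|}{N^2}\\
&\le C\sum_{l=k_0}^{k-1}4^{l-k}f_l^2+\frac C{N^2}\sum_{t,t'=1}^N\kappa(t-t')^2,
\end{align*}
where $f_l^2=L_l\E|\eta_{l,1}|^4$. By Parseval's identity, the last term equals $C\sum_jK_N(j)^2=O(k^{-2})$. By \eqref{tau}, for every $q\in(2,3]$,
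\[
f_l^2\le CL_l\,\E[\mu_{l,1}^4;\ \mu_{l,1}\le\tau_l]\le C\tau_l^{4-q}A_l(q)\le CA_l(q)^{4/q}.
\]
Thus $(f_l)\in\ell^{1+}$, and $|\Psi(z')-\E\Psi(z')|$ is of type (b).

In particular, $|z'|_K^2=\operatorname{tr}\Psi(z')$ is almost surely bounded in $k$. Finally,
\[
|\Psi(z)-\Psi(z')|\le|z-z'|_K\big(2|z'|_K+|z-z'|_K\big),
\]
and Lemma \ref{weight} gives \eqref{goal}.
\end{proof}

\begin{remark}
Consider a linear process $X_t=\sum_{k\ge0}C_k\xi(t-k)$ with centered, square integrable, $m$-dependent innovations. Lemma \ref{ros} gives $v_l\le C(\sum_{k>l}|C_k|^2)^{1/2}$. So the dependence conditions of Theorems \ref{main} and \ref{stud} hold as soon as $|C_k|=O(k^{-1-\epsilon})$ for some $\epsilon>0$. The condition used by \citet{Sam} is $\sum k|C_k|<\infty$.
\end{remark}

\section{Algorithm and Application}\label{app}

Theorem \ref{stud} calibrates the standardized CUSUM test without further moment assumptions. For independent scalar data, a self-normalized result of this kind is due to \citet{CH}.

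For each $1\le n<N$, estimate the long-run covariance from the shorter side of $n$. If $n\le N/2$, let $\hat\Sigma_{N,n}$ be the smoothed periodogram estimator computed from the first $n^*$ observations. Otherwise compute it from the last $(N-n)^*$ observations, read backwards. Then form
\[
\widetilde S_{N,n}=\sum_{t=1}^nZ_t-\frac nN\sum_{t=1}^NZ_t,\qquad
T_{N,n}=\frac{N}{n(N-n)}\,\widetilde S_{N,n}^T\hat\Sigma_{N,n}^+\widetilde S_{N,n},\qquad T_N=\max_{1\le n<N}T_{N,n},
\]
where $^+$ denotes the Moore--Penrose inverse. Reject $H_0$ when $T_N/2-\gamma_N>x$, with $\gamma_N$ as in Proposition \ref{gumbel}.

\begin{theorem}
Suppose that the assumptions of Theorem \ref{stud} hold, and fix $x\in\R$. Under $H_0$,
\[
\PP(T_N/2-\gamma_N\le x)\to\exp(-2e^{-x}).
\]
Under $H_a$, with a jump $\delta_N$ at $T^*=T_N^*$, the rejection probability tends to one if $\min(T^*,N-T^*)\to\infty$ and, for some $\epsilon>0$,
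\[
\frac{T^*(N-T^*)}{N}\,\delta_N^T\Sigma^{-1}\delta_N\ge(2+\epsilon)\log\log N .
\]
\end{theorem}

\begin{proof}
Under $H_0$ we may take $Z_t=X_t$. Put $Q_n=n^{-1}S_n^T\hat\Sigma_{n^*}^+S_n$. By Theorem \ref{stud}, almost surely $Q_n-|W(n)|^2/n\to0$ and $\sup_n|\hat\Sigma_{n^*}^+|<\infty$. Since $S_N=O_P(\sqrt N)$, we have, uniformly in $n\le N/2$,
\[
T_{N,n}^{1/2}=(1-n/N)^{-1/2}\big(Q_n^{1/2}+\sqrt{n/N}\,O_P(1)\big).
\]
Let $N_1=[N/\log N]$. The range $N_1<n\le N/2$ meets $O(\log\log N)$ dyadic windows, and the $M_k$ have Gaussian tails. So the maximum of $T_{N,n}$ over this range is $O_P(\log\log\log N)$ and can be ignored. Also, $\max_{n\le N_1}|W(n)|^2/n$ tends to infinity almost surely and is $O_P(\log\log N)$. Hence
\[
\max_{n\le N/2}T_{N,n}=\max_{n\le N_1}\frac{|W(n)|^2}n+o_P(1).
\]

The reversed sequence $(X_{N+1-t})_t$ satisfies the same assumptions, and its law does not depend on $N$. So the maximum over $n>N/2$ has the same representation, with a second Brownian motion built from independent auxiliary variables. By Remark \ref{adapted}, the two Brownian maxima involve only the innovations with $t\le2N_1$ and with $t>N-2N_1$, respectively. As $\varphi(N-4N_1)\to0$, they are asymptotically independent. Proposition \ref{gumbel} and $\gamma_N-\gamma_{N_1}\to0$ give the limit law.

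Under $H_a$, the estimator $\hat\Sigma_{N,T^*}$ uses observations from one side of the break only, so it converges to $\Sigma$ in probability. The standardized noise at $T^*$ is $O_P(1)$. Therefore
\[
T_{N,T^*}^{1/2}\ge(1-o_P(1))\sqrt{(2+\epsilon)\log\log N}-O_P(1).
\]
Since $\gamma_N\sim\log\log N$, the claim follows.
\end{proof}

\section{Conclusion}

Theorem \ref{main} replaces the weak invariance principle for functions of $m$-dependent innovations by an almost sure approximation, under weaker dependence assumptions and with the same two moments. The approximation is most accurate where the partial sums are large, which is where critical values are determined. Theorem \ref{sharp} shows that the range $c<1/4$ and the condition $\sum v_l/\sqrt l<\infty$ are both optimal. Theorem \ref{stud} gives the same accuracy with an estimated covariance.

Some questions remain open. We assume that $\Sigma$ is positive definite, and we do not claim that the mixing rate in \eqref{A} or the logarithm in Theorem \ref{stud} is necessary. The results of Section \ref{app} are asymptotic, and their finite-sample accuracy has not been studied here. It would also be of interest to find an exact integral test for the weights that may replace $e^{cx^2}$ in \eqref{sip}.

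\end{document}
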